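# The Darwiche–Pearl Postulates for Reinterpretation with Complex Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinterpretation operators resolve a conflict between an ontology and an incoming trigger by renaming symbols and adding bridging axioms. Özçep (2016) showed that three of the four Darwiche–Pearl postulates hold when the triggers are single concept literals. For complex triggers he gave counterexamples, half of them only for particular selection functions. We strengthen both parts of this result, working in first-order logic without equality and with operators that leave individual names fixed. The third and fourth postulates hold whenever both triggers are negation-free in negation normal form, and the fourth also holds whenever both are disjunction-free. For every trigger language generated by a set of Boolean constraints, and for 64 description logic languages, we determine exactly which postulates hold. The answer is the same for weak and strong operators and does not depend on the selection function. Finally, one small ontology refutes all four postulates for weak and strong operators with any selection function, even if names may be reinterpreted.

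## 1 Introduction

An ontology that is kept in use has to absorb one piece of information after another. When a new piece, the *trigger*, contradicts the ontology, the cause may be that its sender uses a term differently. One library may count conference papers as articles, for instance, while another does not. Reinterpretation operators (Özçep 2008; Eschenbach and Özçep 2010) keep the receiver's reading under a new name and connect it to the sender's reading by bridging axioms.

Özçep (2016, Proposition 3) tested these operators against ontology versions (RDP 1)–(RDP 4) of the iteration postulates of Darwiche and Pearl (1994; 1997). His operators for single literals $A(a)$ and $\neg A(a)$ fulfill (RDP 1), (RDP 3) and (RDP 4). His weak and strong operators for arbitrary triggers can violate each postulate. This leaves two questions. Which postulates hold between single literals and arbitrary triggers? And can a good selection function restore a postulate? Four of his eight counterexamples for arbitrary triggers rely on a specially chosen one.

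We answer these questions as follows. The first two results concern logic without equality and operators that do not reinterpret individual names.

- Theorem 1 gives syntactic conditions under which (RDP 3) and (RDP 4) hold for triggers of any size and quantifier depth.
- Theorems 2 and 3, the main results, decide all four postulates for every trigger language generated by Boolean constraints and for 64 description logic (DL) languages. On each language, a postulate either holds for all operators or has a single counterexample that works for all of them.
- Theorem 4 shows that all eight negative results of Özçep hold for every selection function, including those that reinterpret names.

Section 2 fixes the terminology and Section 3 defines the operators. Section 4 states and discusses the results. Related work and a conclusion follow, and the proofs are in the appendix.

## 2 Terminology and Logical Preliminaries

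Unless stated otherwise, sentences are first-order, with constants and predicates but **without equality** or function symbols. Predicates are either *public* or *internal*, and there are infinitely many symbols of each kind. Constants are public. Unary predicates are concept symbols and binary ones are role symbols. We read axioms of the DL $\mathcal{ALC}$, with constructors $\neg,\sqcap,\sqcup,\exists,\forall$, as first-order sentences. For predicates of any arity, $P\sqsubseteq Q$ abbreviates $\forall\bar x\,(P(\bar x)\to Q(\bar x))$, and $P\equiv Q$ abbreviates both inclusions.

An *ontology* is a consistent set of sentences that uses finitely many predicates. A *trigger* is a finite consistent set of public sentences. We write $O\equiv_{\mathcal V}N$ if $O$ and $N$ have the same public consequences.

A sentence is in negation normal form (NNF) if it is built from literals with $\wedge,\vee,\exists,\forall$. Syntactic conditions on a finite set of public sentences refer to a fixed equivalent public sentence in NNF, which may be chosen freely. An occurrence of a predicate is *negative* if it is negated and *positive* otherwise. Truth is preserved by enlarging a predicate without negative occurrences, and by shrinking one without positive occurrences.

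**Definition 1.** A predicate is *contested* between two finite sets of public sentences if it occurs positively in one and negatively in the other.

We use a standard fact about logic without equality. It follows by induction on formulas and also holds with function symbols.

**Fact 1.** Let $\mathcal I$ be an interpretation, and let $\Delta$ be a set on which the constants and function symbols are interpreted. Let $h:\Delta\to\Delta^{\mathcal I}$ be a surjection that respects them. If each predicate is interpreted on $\Delta$ by its preimage under $h$, the resulting interpretation satisfies the same sentences as $\mathcal I$.

Taking projections from product sets for $h$ gives two consequences. Every consistent set has a model in which distinct constants denote distinct elements. And two consistent sets without a common predicate have a consistent union.

## 3 Reinterpretation Operators

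Let $O$ be an ontology and $T$ a trigger. Let $\sigma$ replace each public predicate $P$ occurring in $O$ by a fresh internal predicate $P'$, leaving all other symbols unchanged.

**Definition 2.** A *bridging axiom* is a sentence

$$\forall\bar x\,\big(\psi(\bar x)\wedge P'(\bar x)\to P(\bar x)\big)\qquad\text{or}\qquad\forall\bar x\,\big(\psi(\bar x)\wedge P(\bar x)\to P'(\bar x)\big),$$

where the *guard* $\psi$ is a formula without constants over the predicates of $O\sigma$. The guard may be absent, which gives the *simple* bridging axioms $P'\sqsubseteq P$ and $P\sqsubseteq P'$. A *pool* is a set of bridging axioms containing all simple ones. A *remainder* is a maximal subset of the pool that is consistent with $O\sigma\cup T$.

**Definition 3.** A *reinterpretation operator* $\circ$ chooses, in each revision step, a pool and a nonempty set $\mathcal M$ of remainders, and returns

$$O\circ T=O\sigma\cup T\cup\bigcap\mathcal M .$$

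The rule for choosing $\mathcal M$ is the *selection function*. The choices made in different steps need not be related in any way.

This covers the operators for arbitrary triggers in Özçep (2016). His *weak* operators take the simple axioms as the pool. His *strong* operators take all $C\sigma\sqsubseteq P$ with $O\models C\sqsubseteq P$ and all $P\sqsubseteq C\sigma$ with $O\models P\sqsubseteq C$. Here $C$ ranges over $\mathcal{ALC}$ concepts over the symbols of $O$, or over its role symbols if $P$ is a role. Given $O\sigma$, these axioms are equivalent to bridging axioms with guards $C\sigma$ and $\neg C\sigma$, respectively. Taking $C=P$ gives the simple axioms.

Özçep also renames each constant $a$ to $a'$ and puts the identity $a\doteq a'$ into the pool. His table of results concerns selection functions $\gamma^{\mathrm{CR}}$ that keep all these identities. Identifying $a'$ with $a$ then gives Definition 3. We return to the other selection functions in Theorem 4.

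**Proposition 1.** Every reinterpretation operator has the following properties.

1. (Success) $O\circ T$ is consistent and entails $T$.
2. (Vacuity) If $O\cup T$ is consistent, then $O\circ T$ is equivalent to $O\cup T$ together with all $P\equiv P'$.
3. (Persistence) Let $S$ be a finite set of public sentences with $O\models S$. If no predicate is contested between $S$ and $T$, then $O\circ T\models S$.

## 4 Iteration Postulates for Complex Triggers

These are the postulates as adapted by Özçep (2016).

**(RDP 1)** If $T_2\models T_1$, then $(O\circ T_1)\circ T_2\equiv_{\mathcal V}O\circ T_2$.

**(RDP 2)** If $T_1\cup T_2$ is inconsistent, then $(O\circ T_1)\circ T_2\equiv_{\mathcal V}O\circ T_2$.

**(RDP 3)** If $O\circ T_2\models T_1$, then $(O\circ T_1)\circ T_2\models T_1$.

**(RDP 4)** If $T_1$ is consistent with $O\circ T_2$, then it is consistent with $(O\circ T_1)\circ T_2$.

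An operator *fulfills a postulate on* a class $\mathcal L$ of triggers if the postulate holds for all $T_1,T_2\in\mathcal L$ and all ontologies $O$. The ontology need not belong to $\mathcal L$, and it may be the result of earlier revisions.

We begin with the positive result.

**Theorem 1.** Let $\circ$ be a reinterpretation operator, $O$ an ontology, and $T_1,T_2$ triggers.

1. If no predicate is contested between $T_1$ and $T_2$, then $(O\circ T_1)\circ T_2\models T_1$. Hence (RDP 3) and (RDP 4) hold for these triggers.
2. Suppose that no contested predicate occurs in the scope of a disjunction in $T_1$ or $T_2$. If $T_1\cup T_2$ is consistent, then $T_1$ is consistent with $(O\circ T_1)\circ T_2$. Hence (RDP 4) holds for these triggers.

**Example 1.** Part 2 applies to any two sets of concept and role literals. It also applies to

$$T_1=\{(\mathit{Article}\sqcap\exists\mathit{cites}.\neg\mathit{Article})(p)\},$$

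$$T_2=\{(\neg\mathit{Article}\sqcap\exists\mathit{cites}.\mathit{Article}\sqcap(\mathit{Printed}\sqcup\mathit{Online}))(q)\},$$

where only $\mathit{Article}$ is contested.

The consistency claim in part 2 needs the absence of equality. Take $O=\{\forall x\,(A(x)\leftrightarrow x=a)\}$, $T_1=\{\exists x\,A(x)\}$ and $T_2=\{\neg A(a)\}$. The second revision can only shrink $A$, so its result entails that $A$ is empty.

For the classification we describe trigger languages by their admissible Boolean constraints, in the manner of Schaefer (1978).

**Definition 4.** Let $\Gamma$ be a nonempty set of nonconstant Boolean functions. A *$\Gamma$-sentence* is a sentence

$$\mathsf Q_1x_1\dots\mathsf Q_nx_n\ \bigwedge_j f_j(\bar\alpha_j),$$

where $n\ge0$, each $\mathsf Q_i$ is $\exists$ or $\forall$, each $f_j$ is in $\Gamma$, and each $\bar\alpha_j$ is a tuple of atoms, possibly with repetitions. A *$\Gamma$-assertion* is a sentence $f(A_1(a_1),\dots,A_k(a_k))$ with $f\in\Gamma$, concept symbols $A_i$ and constants $a_i$. A class $\mathcal L$ of triggers is a *$\Gamma$-language* if all its members consist of $\Gamma$-sentences and it contains every trigger consisting of $\Gamma$-assertions.

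Thus a $\Gamma$-language may restrict the quantifier prefixes in any way. We call $\Gamma$

- *monotone* if all its members are nondecreasing, and *antitone* if all are nonincreasing;
- *conjunctive* if each member is a conjunction of literals;
- *$v$-valid*, for $v\in\{0,1\}$, if $f(v,\dots,v)=1$ for all $f\in\Gamma$.

**Theorem 2.** Let $\mathcal L$ be a $\Gamma$-language and $\circ$ any reinterpretation operator. On $\mathcal L$, the operator

1. does not fulfill (RDP 1);
2. fulfills (RDP 2) iff $\Gamma$ is $0$-valid or $1$-valid, in which case the postulate holds vacuously;
3. fulfills (RDP 3) iff $\Gamma$ is monotone or antitone;
4. fulfills (RDP 4) iff $\Gamma$ is monotone, antitone or conjunctive.

Each failure is witnessed by one triple $(O,T_1,T_2)$ that works for all reinterpretation operators. In it, $O$ is a finite $\mathcal{ALC}$ ontology and the triggers consist of $\Gamma$-assertions.

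DL languages are usually specified by constructors instead. Let $\mathcal F\subseteq\{\neg,\sqcap,\sqcup,\exists,\forall,\sqsubseteq\}$. An *$\mathcal F$-concept* is built from concept symbols with the constructors in $\mathcal F$, where $\neg$ applies only to concept symbols. An *$\mathcal F$-trigger* is a trigger consisting of assertions $C(a)$ and $R(a,b)$ and, if $\sqsubseteq$ belongs to $\mathcal F$, inclusions $C\sqsubseteq D$. Here $C$ and $D$ are $\mathcal F$-concepts.

**Theorem 3.** On the class of $\mathcal F$-triggers, any reinterpretation operator

1. does not fulfill (RDP 1);
2. fulfills (RDP 2) iff $\neg\notin\mathcal F$, in which case the postulate holds vacuously;
3. fulfills (RDP 3) iff $\mathcal F\subseteq\{\sqcap,\sqcup,\exists\}$;
4. fulfills (RDP 4) iff $\mathcal F\subseteq\{\sqcap,\sqcup,\exists\}$ or $\mathcal F\subseteq\{\neg,\sqcap,\exists\}$.

Each failure is witnessed by one triple that works for all reinterpretation operators and in which $O$ is a finite $\mathcal{ALC}$ ontology.

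| $\Gamma$ | $\mathcal F$ | RDP 1 | RDP 2 | RDP 3 | RDP 4 |
|---|---|:-:|:-:|:-:|:-:|
| monotone or antitone | $\mathcal F\subseteq\{\sqcap,\sqcup,\exists\}$ | − | (+) | + | + |
| conjunctive | $\mathcal F\subseteq\{\neg,\sqcap,\exists\}$ | − | − | − | + |
| $0$-valid or $1$-valid | $\neg\notin\mathcal F$ | − | (+) | − | − |
| any other | any other | − | − | − | − |

*Table 1: Theorems 2 and 3. Use the first row that applies. A + means that every operator fulfills the postulate, (+) that it holds vacuously, and − that one counterexample works for every operator.*

For unrestricted triggers, the negative results also hold when constants may be reinterpreted.

**Theorem 4.** Let $\circ$ be a weak or strong operator that also renames constants and has the identities $a\doteq a'$ in its pool. Let its selection function be arbitrary. Put

$$O=\{A\equiv E,\ B\equiv E,\ \neg E(d)\},\qquad T_2=\{\top\sqsubseteq E,\ A\sqsubseteq\bot\}.$$

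Then (RDP 1) fails for $T_1=\{E(c)\}$, and (RDP 2) fails for $T_1=\{A(c)\}$. Both (RDP 3) and (RDP 4) fail for $T_1=\{E(c),\,B\sqsubseteq A\}$.

The three postulates that hold for single literals thus extend to very different degrees. (RDP 1) already fails for the triggers $\{A(c)\}$ and $\{A(c),A(d)\}$ (Lemma 2). (RDP 3) holds for all negation-free triggers, but fails for a trigger of two literals followed by one of three (Lemma 4). (RDP 4) tolerates disjunction without negation and negation without disjunction, both under arbitrary quantifiers. The remaining postulate (RDP 2) fails, for a suitable ontology, on every pair of triggers that meets its premise (Lemma 3).

The counterexamples to (RDP 1), (RDP 3) and (RDP 4) in Theorems 2 and 3 share one idea, which makes them independent of the selection function. The second trigger forces a change at an auxiliary individual. Bridging axioms cannot mention names, so the same change at an individual $c$ costs no further axiom, as long as $c$ may resemble the auxiliary individual. The first trigger is consistent with the ontology but rules out this resemblance. The second revision then has a different outcome.

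## 5 Related Work

The closest work is Özçep (2016), from which we take the weak and strong operators and the postulates. Theorem 1 gives positive results for complex triggers, where his were for single concept literals. Theorem 4 removes the dependence on the selection function from his counterexamples to (RDP 4) for weak operators and to (RDP 1), (RDP 3) and (RDP 4) for strong operators. It also removes the restriction to $\gamma^{\mathrm{CR}}$ from all eight cases. We do not rederive his results on the special operators that accept only single literals. They are compatible with ours, since single literals do not form a $\Gamma$-language.

Renaming symbols and restoring a maximal set of correspondences is the method of Delgrande and Schaub (2003), who also gave propositional counterexamples to the iteration postulates. Özçep (2012; 2017) studies one-step revision with implications as bridging axioms and its relation to classical operators. Our persistence property is close in spirit to that work and to the literal independence of Lang, Liberatore and Marquis (2003). The rollbacks in the appendix use the pointwise comparison of changes familiar from Winslett (1988). The conclusion of Theorem 1.1 is an instance of the recalcitrance condition of Nayak, Pagnucco and Peppas (2003).

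The conflict between the second postulate and AGM revision of belief sets (Alchourrón, Gärdenfors and Makinson 1985) is well known; see Freund and Lehmann (2002). Peppas, Fotinopoulos and Seremetaki (2008) and Aravanis, Peppas and Williams (2020) showed that the Darwiche–Pearl postulates conflict with Parikh's relevance axiom for propositional AGM revision. Our counterexamples exploit the same tension, namely that information about symbols absent from the trigger is kept. Lemma 3 is a direct instance of it. Those results assume the full AGM postulates, which reinterpretation operators need not satisfy, and they do not classify trigger languages.

Creignou et al. (2014) study revision in Boolean fragments with a different aim, that of keeping the revision result inside the fragment.

## 6 Conclusion

In logic without equality and with fixed names, the third and fourth Darwiche–Pearl postulates hold for large classes of complex triggers. On the Boolean constraint languages and DL languages considered here, the trigger language alone determines which postulates hold. Passing from weak to strong bridging axioms changes nothing. Neither does letting the revision history steer the selection among remainders, a possibility raised by Özçep (2016), because our proofs treat every step separately. The classification does not cover guards that mention individual names or ontologies with equality.

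## Appendix: Proofs

Consider a step $O\circ T$ with substitution $\sigma$, and an interpretation $\mathcal I$. The *old value* of a public predicate $P$ is $(P\sigma)^{\mathcal I}$ and its *new value* is $P^{\mathcal I}$. They coincide if $P$ is not renamed.

A *rollback* of $\mathcal I$ is an interpretation $\mathcal K$ with the same domain and the same internal predicates such that, for all public $P$,

$$(P\sigma)^{\mathcal I}\cap P^{\mathcal I}\ \subseteq\ P^{\mathcal K}\ \subseteq\ (P\sigma)^{\mathcal I}\cup P^{\mathcal I}.$$

There is no condition on constants. In particular, we obtain a rollback if we *reset* some predicates to their old values and *move* some constants. Moving $a$ to $b$ means letting $a$ denote $b^{\mathcal I}$.

**Lemma 1.**

1. A bridging axiom true in $\mathcal I$ is true in every rollback of $\mathcal I$.
2. Let $\beta$ be in the pool. If every model of $O\sigma\cup T$ has a rollback satisfying $O\sigma\cup T\cup\{\beta\}$, then $\beta\in O\circ T$.

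**Proof.** A guard has only internal predicates and no constants, so it has the same extension in $\mathcal I$ and in a rollback $\mathcal K$. If $P$ and $P'$ differ on a tuple in $\mathcal K$, they take the same two values on it in $\mathcal I$. So a violation in $\mathcal K$ is a violation in $\mathcal I$, which proves 1.

For 2, let $M$ be a remainder and $\mathcal I\models O\sigma\cup T\cup M$. By 1, the assumed rollback satisfies $O\sigma\cup T\cup M\cup\{\beta\}$. Maximality gives $\beta\in M$. □

### Proof of Proposition 1

*Success.* The sets $O\sigma$ and $T$ are consistent and share no predicate, so their union is consistent by Fact 1. Remainders exist by compactness and Zorn's lemma. Finally, $T\subseteq O\circ T\subseteq O\sigma\cup T\cup M$ for any selected remainder $M$.

*Vacuity.* Expand a model of $O\cup T$ by interpreting each $P'$ as $P$. It satisfies $O\sigma\cup T$ and the whole pool, so the pool is the only remainder. The pool is equivalent to the set of all $P\equiv P'$, and these make $O\sigma$ equivalent to $O$.

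*Persistence.* Let $P$ be a renamed predicate that occurs positively in $S$. Then it does not occur negatively in $T$. In a model of $O\sigma\cup T$, give $P$ the union of its old and new values. This rollback satisfies $O\sigma\cup T$ and $P'\sqsubseteq P$. By Lemma 1, $P'\sqsubseteq P$ belongs to $O\circ T$. Dually, using the intersection, $P\sqsubseteq P'$ belongs to $O\circ T$ if $P$ occurs negatively in $S$. Since $O\sigma\models S\sigma$, monotonicity gives $O\circ T\models S$. □

### Proof of Theorem 1

Put $N=O\circ T_1$, so that $N\models T_1$. Part 1 follows from persistence and the consistency of $N\circ T_2$.

For part 2, let $\sigma$ be the substitution of the step $N\circ T_2$, and let $\mathcal J\models N\circ T_2$. Then $\mathcal J\models T_1\sigma\cup T_2$. We turn $\mathcal J$ into a model of $(N\circ T_2)\cup T_1$.

*Skolemization.* Bring the NNFs of $T_1$ and $T_2$ into prenex form and Skolemize them with disjoint sets of new symbols. No contested predicate lies under a disjunction, so the results can be written as

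$$\theta_i=\forall\bar x\,(\lambda_i\wedge\mu_i)\qquad(i=1,2).$$

Here $\lambda_i$ is a conjunction of literals with contested predicates. The formula $\mu_i$ is quantifier-free and contains only uncontested predicates, with the signs they have in $T_i$. Since the Skolem symbols are disjoint, $\mathcal J$ expands to a model of $\theta_1\sigma\wedge\theta_2$. For the same reason, $\theta_1\wedge\theta_2$ is consistent, because $T_1\cup T_2$ is.

*Passing to terms.* Let $\Delta$ be the set of ground terms built from the constants, the Skolem symbols and a new name for each element of $\mathcal J$. Let terms denote themselves. Evaluation in $\mathcal J$ maps $\Delta$ onto $\Delta^{\mathcal J}$. By Fact 1 we obtain an interpretation $\mathcal I$ on $\Delta$ that satisfies $N\circ T_2$, $\theta_1\sigma$ and $\theta_2$.

Let $\Lambda_i$ be the set of instances over $\Delta$ of the literals of $\lambda_i$. In $\mathcal I$, the old values satisfy $\Lambda_1$ and the new values satisfy $\Lambda_2$. The set $\Lambda_1\cup\Lambda_2$ has no complementary pair, since it follows from the consistent sentence $\theta_1\wedge\theta_2$.

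*The rollback.* Define $\mathcal K$ by changing only the public predicates $P$ of $\mathcal I$.

- If $P$ is contested, give an atom $P(\bar t)$ the truth value prescribed by $\Lambda_1\cup\Lambda_2$, if there is one, and its new value otherwise. This is well defined because distinct terms are distinct elements.
- If $P$ does not occur in $T_2$, give it its old value.
- If $P$ occurs in $T_2$ but not in $T_1$, give it its new value.
- Otherwise $P$ is uncontested and occurs in both triggers, so all its occurrences have the same sign. Give it the union of its two values if the sign is positive, and their intersection if it is negative.

Every atom receives its old or its new truth value, so $\mathcal K$ is a rollback. It satisfies $\Lambda_1\cup\Lambda_2$ by construction.

Each instance of $\mu_1$ is true under the old values. From these to $\mathcal K$, each predicate of $\mu_1$ is unchanged or changes in the direction of its sign. So the instance is true in $\mathcal K$. The same argument with the new values applies to $\mu_2$. Hence $\mathcal K\models\theta_1\wedge\theta_2$, and so $\mathcal K\models T_1\cup T_2$.

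Constants and internal predicates are unchanged, so $\mathcal K\models N\sigma$. The bridging axioms added in the second step hold by Lemma 1. Thus $\mathcal K\models(N\circ T_2)\cup T_1$.

Finally, the premise of (RDP 4) implies by success that $T_1\cup T_2$ is consistent. So (RDP 4) follows. □

### Proof of Theorem 2

We first give four families of counterexamples. In all of them $\circ$ is an arbitrary reinterpretation operator. A *test* is a formula $X(x)=f(A_1(x),\dots,A_k(x))$, where $f$ is a nonconstant Boolean function and the $A_i$ are distinct concept symbols used only in $X$.

**Lemma 2.** For every test $X$, (RDP 1) fails for

$$O=\{\neg X(d),\ \neg Q(d),\ X(c)\to Q(c)\},\quad T_1=\{X(c)\},\quad T_2=\{X(c),X(d)\}.$$

**Proof.** Clearly $T_2\models T_1$. The set $O\cup T_1$ is consistent and entails $Q(c)$. By vacuity and persistence, $(O\circ T_1)\circ T_2\models Q(c)$.

By persistence, $O\circ T_2\models\neg Q(d)$. Take a model of $O\circ T_2$ and move $c$ to $d$. This preserves $T_2$ and the bridging axioms. It also preserves $O\sigma$, since the antecedent of the implication becomes false. In the resulting model $Q(c)$ is false, so $O\circ T_2\not\models Q(c)$. □

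**Lemma 3.** Let $T_1,T_2$ be triggers with an inconsistent union, and let $Q$ occur in neither. Then (RDP 2) fails for $O=\{Q(c)\leftrightarrow\bigwedge T_1\}$.

**Proof.** Both $O\cup T_1$ and $O\cup T_2$ are consistent. By vacuity, $O\circ T_2\models\neg Q(c)$. By vacuity and persistence, $(O\circ T_1)\circ T_2\models Q(c)$. Both results are consistent, so their public consequences differ. □

In the next lemma, the literals about $e$ serve only to fill unused argument places later.

**Lemma 4.** Let $\Pi=\{G(e),\neg H(e)\}$ and $\Pi_1,\Pi_2\subseteq\Pi$. Put

$$O=\{A\sqsubseteq\neg B,\ B(b),\ A(d)\}\cup\Pi .$$

Then (RDP 3) fails for any triggers $T_1$ and $T_2$ equivalent to

$$\{B(c),\neg A(b)\}\cup\Pi_1\qquad\text{and}\qquad\{A(c),B(c),B(d)\}\cup\Pi_2,$$

respectively.

**Proof.** In a model of $O\sigma\cup T_2$, move $c$ to $d$ and reset $A$. The set $O\sigma$ does not mention $c$ and stays true. The trigger $T_2$ stays true because $A'(d)$ and $B(d)$ hold. The rollback satisfies $A\sqsubseteq A'$, so this axiom is in $O\circ T_2$ by Lemma 1. As $O\sigma\models\neg A'(b)$, we get $O\circ T_2\models\neg A(b)$. Success gives $B(c)$ and persistence gives $\Pi_1$. Thus $O\circ T_2\models T_1$.

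The set $O\cup T_1$ is consistent: let $A$ hold exactly at $d$, and $B$ exactly at $b$ and $c$. By vacuity, $N=O\circ T_1$ is equivalent to $O\cup T_1$ together with all $P\equiv P'$. Its only conditions on $b$ are $B(b)$ and $\neg A(b)$, and it entails $B(c)$ and $\neg A(c)$. So moving $b$ to $c$ preserves $N$, and likewise every renamed copy of $N$.

Now move $b$ to $c$ in a model of $N\circ T_2$. This preserves the renamed copy of $N$, the trigger $T_2$ and the bridging axioms, and it makes $A(b)$ true. Hence $N\circ T_2\not\models T_1$. □

The last family refutes (RDP 3) and (RDP 4) together. Let $W,S_1,S_2$ be finite sets of public sentences and $c$ a constant. Give $c$ and each constant of these sets a fresh twin, written with a star. Let $S_i^*$ result from $S_i$ by replacing all constants by their twins. Call $(W,S_1,S_2)$ a *trap* if

- (i) $W\cup S_1\cup S_1^*\cup S_2^*$ is consistent;
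- (ii) $W$ and $S_2$ have no predicate in common;
- (iii) $W\cup S_1\cup S_2$ is inconsistent.

**Lemma 5.** For every trap and every test $X$, both (RDP 3) and (RDP 4) fail for

$$O=S_1\cup S_1^*\cup S_2^*\cup\{\neg X(c^*),\ X(c)\to\textstyle\bigwedge W\},$$

$$T_1=S_1\cup\{X(c)\},\qquad T_2=S_2\cup\{X(c),X(c^*)\}.$$

**Proof.** By Fact 1, the set in (i) has a model in which $c$ and $c^*$ differ. Interpret the symbols of $X$ so that $X(c)$ is true and $X(c^*)$ is false. This shows that $O\cup T_1$ is consistent. The set $T_2$ is consistent too, since $S_2$ is consistent by (i) and shares no predicate with $X$.

*Direct revision.* In a model of $O\sigma\cup T_2$, move each unstarred constant that has a twin to that twin. Reset all public predicates except those of $X$. This rollback satisfies $O\sigma\cup T_2$:

- The sentences of $S_1^*\sigma$ and $S_2^*\sigma$, and $\neg X(c^*)\sigma$, are unaffected.
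- $S_1\sigma$ holds because $S_1^*\sigma$ does.
- The implication in $O\sigma$ holds because its antecedent is now false.
- $S_2$ holds because $S_2^*\sigma$ does and the predicates of $S_2$ have been reset.
- $X(c)$ and $X(c^*)$ hold because $X(c^*)$ held before.

By Lemma 1, $O\circ T_2$ contains both simple bridging axioms for every predicate of $S_1$. It also contains $S_1\sigma$ and $X(c)$. So it entails $T_1$, and since it is consistent, the premises of both postulates hold.

*Revision in two steps.* By vacuity, $O\circ T_1\models W$. By (ii), $W$ shares no predicate with $T_2$. Persistence and success give $(O\circ T_1)\circ T_2\models W\cup S_2$. By (iii), this result is inconsistent with $T_1$. Being consistent, it does not entail $T_1$ either. □

It remains to find traps in the languages concerned.

**Lemma 6.** If $\Gamma$ is neither monotone, nor antitone, nor conjunctive, there is a trap in which $S_1$ and $S_2$ consist of $\Gamma$-assertions about $c$, and $W$ consists of literals about $c$.

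**Proof.** We write a distinguished argument of a function first. Say that $\Gamma$ *locks* $v\in\{0,1\}$ if there are $f\in\Gamma$, an argument of $f$, and tuples $s,t$ with

$$f(v,s)=1,\qquad f(1-v,s)=0,\qquad f(1-v,t)=1 .$$

Suppose that $\Gamma$ locks neither value, and let $f\in\Gamma$. If an argument takes both values on $f^{-1}(1)$, then flipping it maps $f^{-1}(1)$ into itself. So $f^{-1}(1)$ consists of all tuples with prescribed values in the other arguments, and $f$ is a conjunction of literals. As $\Gamma$ is not conjunctive, it must lock some value.

All concept symbols introduced below are distinct. Since only the constant $c$ occurs, condition (i) holds as soon as $W\cup S_1$ and $S_1\cup S_2$ are each satisfiable: use one element for $c$ and another for $c^*$.

*Case 1: $\Gamma$ locks both values.* Choose $g\in\Gamma$ of arity $k$, and tuples $w,u$ with $g(w)=0$ and $g(u)=1$. For each $i\le k$, let $f_i,s_i,t_i$ witness that $\Gamma$ locks $w_i$. Put

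$$S_1=\{f_i(P_i(c),\bar Q_i(c))\mid i\le k\},\qquad S_2=\{g(P_1(c),\dots,P_k(c))\}.$$

Let $W$ consist of the literals that give each tuple $\bar Q_i(c)$ the value $s_i$. Then (ii) holds. The set $W\cup S_1$ is satisfiable and forces each $P_i(c)$ to have the value $w_i$, which gives (iii). To satisfy $S_1\cup S_2$, give $P_i(c)$ the value $u_i$. Give $\bar Q_i(c)$ the value $s_i$ if $u_i=w_i$, and $t_i$ otherwise.

*Case 2: $\Gamma$ locks $v$ but not $1-v$.* Let $f,s,t$ witness that it locks $v$. As $\Gamma$ is neither monotone nor antitone, there are $g\in\Gamma$, an argument of $g$, and a tuple $r$ with $g(1-v,r)=1$ and $g(v,r)=0$. Since $1-v$ is not locked, $g(v,r')=0$ for every $r'$. Put

$$S_1=\{f(P(c),\bar Q(c))\},\qquad S_2=\{g(P(c),\bar Z(c))\},$$

and let $W$ give $\bar Q(c)$ the value $s$. Then (ii) holds. The set $W\cup S_1$ is satisfiable and forces the value $v$ for $P(c)$, whereas $S_2$ forces $1-v$. This gives (iii). The values $1-v$, $t$ and $r$ for $P(c)$, $\bar Q(c)$ and $\bar Z(c)$ satisfy $S_1\cup S_2$. □

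We now prove the theorem. Fix a test $X$ built from a member of $\Gamma$.

**Part 1** is Lemma 2.

**Part 2.** If $\Gamma$ is $v$-valid, an interpretation giving every atom the value $v$ satisfies all $\Gamma$-sentences. So the premise of (RDP 2) never holds.

Otherwise there are $f,g\in\Gamma$ with $f(1,\dots,1)=0$ and $g(0,\dots,0)=0$. Let $k$ bound their arities, and take $2k$ atoms $A_1(c),\dots,A_{2k}(c)$. Consider all applications of $f$ and $g$ to tuples of pairwise distinct atoms from this list. Each application is satisfiable. Together they are not, since at least $k$ of the atoms have the same truth value. A minimal inconsistent subset therefore has at least two members. Split it into two nonempty parts $T_1,T_2$. These are consistent by minimality, and Lemma 3 applies.

**Parts 3 and 4.** A nonconstant monotone function can be written with $\wedge$, $\vee$ and unnegated variables. An antitone one can be written likewise with negated variables. So if $\Gamma$ is monotone or antitone, no predicate is contested, and Theorem 1.1 gives both postulates. If $\Gamma$ is conjunctive, its triggers have NNFs without disjunction, and Theorem 1.2 gives (RDP 4). If $\Gamma$ has none of the three properties, Lemmas 5 and 6 refute both postulates.

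It remains to refute (RDP 3) when $\Gamma$ is conjunctive but neither monotone nor antitone. Then some member has a positive literal and some member has a negative one. Given a concept literal $\ell$, put its atom into an argument place of the same sign. Put $H(e)$ into the other negative places of that function, and $G(e)$ into all remaining places. The resulting $\Gamma$-assertion is equivalent to $\ell$ together with a subset of $\{G(e),\neg H(e)\}$. So $\mathcal L$ contains triggers as in Lemma 4.

None of the counterexamples depends on the operator. Each of their ontologies consists of Boolean concept assertions, apart from the inclusion $A\sqsubseteq\neg B$ in Lemma 4. So each is a finite $\mathcal{ALC}$ ontology. □

### Proof of Theorem 3

Take a single concept symbol as the test $X$. Part 1 is then Lemma 2.

If $\neg\notin\mathcal F$, the one-element interpretation in which all atoms are true satisfies every $\mathcal F$-trigger. Otherwise Lemma 3 applies to $\{A(c)\}$ and $\{\neg A(c)\}$. This proves part 2.

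If $\mathcal F\subseteq\{\sqcap,\sqcup,\exists\}$, the triggers have negation-free NNFs. If $\mathcal F\subseteq\{\neg,\sqcap,\exists\}$, they have disjunction-free NNFs. So Theorem 1 gives the positive claims of parts 3 and 4. If $\neg\in\mathcal F$, Lemma 4 with $\Pi_1=\Pi_2=\emptyset$ refutes (RDP 3).

If $\mathcal F$ lies in neither of the two sets, it contains $\forall$, or $\sqsubseteq$, or both $\neg$ and $\sqcup$. In each case, $W=\{\neg Q(c)\}$ and the following sets form a trap.

| Available | $S_1$ | $S_2$ |
|---|---|---|
| $\forall$ | $\{(\forall R.Q)(e)\}$ | $\{R(e,c)\}$ |
| $\sqsubseteq$ | $\{P\sqsubseteq Q\}$ | $\{P(c)\}$ |
| $\neg,\sqcup$ | $\{(P\sqcup Q)(c)\}$ | $\{\neg P(c)\}$ |

Conditions (ii) and (iii) are immediate. For (i), let the constants denote themselves and put $Q=\{c^*\}$. In the three cases put $R=\{(e^*,c^*)\}$, $P=\{c^*\}$ and $P=\{c\}$, respectively. Lemma 5 now refutes (RDP 3) and (RDP 4), with $\mathcal F$-triggers and a finite $\mathcal{ALC}$ ontology. □

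### Proof of Theorem 4

The trigger $T_2$ mentions no constants and can be satisfied on every domain. So every revision of a consistent set by $T_2$ is consistent, even if identities are present.

*Direct revision.* Let $M$ be a remainder of the step $O\circ T_2$, and let $\mathcal I\models O\sigma\cup T_2\cup M$. Restrict $\mathcal I$ to the single element denoted by $d'$, and let all constants denote this element. Then make $B$ empty. Call the result $\mathcal K$.

In $\mathcal K$, the predicates $A',B',E',A,B$ are empty and $E$ is full. So $\mathcal K$ satisfies $O\sigma\cup T_2$ and all identities. Since $O$ has no role symbols, the other members of $M$ are inclusions between Boolean concepts. They survive the restriction. They also survive the emptying of $B$, which resets $B$, by Lemma 1.1.

Thus $\mathcal K$ satisfies $M$, $B\sqsubseteq B'$ and $A'\sqsubseteq A$. By maximality, these two axioms belong to $M$. As $M$ was arbitrary,

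$$O\circ T_2\models B\sqsubseteq B'\sqsubseteq A'\sqsubseteq A\sqsubseteq\bot .$$

In particular, $O\circ T_2$ entails $\neg B(c)$, $E(c)$ and $B\sqsubseteq A$.

*Revision in two steps.* For each of the three choices of $T_1$, the set $O\cup T_1$ is consistent and entails $B(c)$. As in the proof of vacuity, the first step keeps the whole pool. So $N=O\circ T_1$ is consistent and entails $B(c)$.

Let $\tau$ be the substitution of the second step and $M$ one of its remainders. In a model of $N\tau\cup T_2\cup M$, reset $B$ and let $c$ denote the same element as $c\tau$. Neither $B$ nor $c$ occurs in $N\tau\cup T_2$, and the only member of the pool that mentions $c$ is $c\doteq c\tau$. By Lemma 1.1, we again have a model of $N\tau\cup T_2\cup M$. By maximality, $M$ contains $B\tau\sqsubseteq B$ and $c\doteq c\tau$. Since $N\tau\models B(c)\tau$, it follows that

$$N\circ T_2\models B(c)\wedge\neg A(c).$$

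So the two results disagree on $B(c)$. This refutes (RDP 1), since $T_2\models E(c)$. It refutes (RDP 2), since $T_2$ is inconsistent with $A(c)$. Finally, $\{E(c),B\sqsubseteq A\}$ is entailed by the direct result and is inconsistent with the two-step result. Both results are consistent, so (RDP 3) and (RDP 4) fail. □
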